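# Noisy steepest descent in valleys with one stiff direction: a geometric-mean descent estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input to state stability (ISS) estimates for steepest descent with exact line search guarantee a decrease of order $|\nabla V|^2/L$ per step, where $L$ bounds the Hessian. This note shows that small random errors can improve on this. We assume that one Hessian eigenvalue is at most $L$, that the others are at most $\ell$, and that all are at least $-\ell$. The errors are isotropic and Gaussian, of relative size $\sigma$ per coordinate, with $\sigma\sqrt n$ below an absolute constant. In regions where the gradient is bounded below, we prove a mean descent estimate in which $L$ is replaced by $\sqrt{L\ell}+\sigma^{-12}\ell$, up to an absolute factor. Under a Polyak–Łojasiewicz condition, this gives an ISS estimate in expectation with a correspondingly faster transient. For fixed $\sigma$ and $n\ge4$, the order $\sqrt{L\ell}$ is optimal. As an example, we consider a quadratic penalty of weight $\rho$ on one regular constraint with nonvanishing normal curvatures. Crossing a noncritical range of levels takes on the order of $\rho^{2/3}$ steps with errors. Without errors it takes at least on the order of $\rho$ steps, from feasible points where the gradient is not tangent to the constraint.

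## 1 Introduction

Consider a loss function $V$ with compact sublevel sets, defined on an open subset $\mathbb X$ of $\mathbb R^n$. Sontag [1] studied steepest descent on $V$ as a system with inputs: at each step, one minimizes $V$ along an erroneous estimate of the negative gradient. His ISS theorem rests on the following fact. If the error is at most half as large as the gradient, then

$$V(x^+)\;\le\;V(x)-\frac{|\nabla V(x)|^2}{18L},\tag{1}$$

where $L$ is a Lipschitz constant for $\nabla V$ on $\{V\le V(x)\}$.

The constant $L$ is often large because of a single direction, as happens across a narrow valley. Without errors, one such direction is enough to make the order in (1) sharp, because the iterates zigzag between the walls. It is natural to ask whether the same is true of the perturbed system. *When the errors are random, is it still the largest curvature that sets the speed of descent?*

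We show that it is not. Suppose that the other curvatures are bounded in absolute value by $\ell$. Then, once $L/\ell$ is large enough in terms of the noise level, $L$ may be replaced by the geometric mean $\sqrt{L\ell}$. The constant in front depends neither on the dimension nor on the noise level, provided that the noise is small. The function $V$ need not be convex, and nothing is assumed about how the stiff direction turns.

The reason can be described informally for a straight valley with a gently sloping floor. There, all gradients lie close to one plane. Each new gradient is perpendicular to the previous search direction, so its angle in that plane advances by a right angle plus an error. Without errors, the angle alternates between two values. With errors, it performs a random walk and becomes uniformly distributed, however small the errors are. A fraction $\sqrt{\ell/L}$ of the steps are then aimed along the floor, and each of these gains about $|\nabla V|^2/\ell$.

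To turn this picture into a proof, one must show that pointwise bounds on eigenvalues force $V$ to look locally like such a valley, with constants independent of $L$ and $n$. We do this in Section 2. Section 3 proves the descent estimate. Section 4 derives an ISS estimate, shows that the geometric mean cannot be improved, and works out the penalty example. Related work is discussed at the end.

## 2 Functions with one stiff direction

Throughout, $n\ge2$, gradients are column vectors, and the eigenvalues of a symmetric matrix are listed as $\lambda_1\ge\dots\ge\lambda_n$. Given a unit vector $e$, we write $q_\perp$ for the component of $q$ orthogonal to $e$.

**Definition 2.1.** Let $0<\ell\le L$. A $C^2$ function $V$ has *one stiff direction* on a set $S$, with constants $(L,\ell)$, if

**[OS]** at each point of $S$, the Hessian of $V$ satisfies $\lambda_1\le L$, $\lambda_2\le\ell$, and $\lambda_n\ge-\ell$.

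**Remark 2.2.** This holds if the Hessian is the sum of a matrix of norm at most $\ell$ and a positive semidefinite rank-one matrix of norm at most $L-\ell$. Both may depend on the point. $\square$

The condition says that $V$ is infinitesimally almost flat along a hyperplane. The next lemma gives flatness along a whole disc. It does not involve $\lambda_1$.

**Lemma 2.3.** Let $K\subset\mathbb R^n$ be compact and convex, with $0$ in its interior. Let $w$ be $C^2$ near $K$, with $w(0)=0$, $\nabla w(0)=0$, and $w=1$ on $\partial K$. Suppose that, on $K$, the Hessian of $w$ is positive definite and satisfies $\lambda_2\le m$. If $r>0$ and $t:=144mr^2<1$, then there is a unit vector $e$ such that

$$v\perp e,\ |v|\le r\quad\Rightarrow\quad v\in K\ \text{ and }\ w(v)\le t .$$

*Proof.* The Legendre transform $w^*(q)=\max_{v\in K}(q\cdot v-w(v))$ is convex and nonnegative, and $w^*(0)=0$. The set $Y=\{w^*\le t\}$ is a compact convex neighborhood of $0$.

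We first show that $Y$ contains no large two-dimensional disc. Let $q\in\frac12Y$, and let $v$ be the maximizer for $q$. Then $w(v)\le q\cdot v$ and $2q\cdot v-w(v)\le t$, so $w(v)\le t<1$. Thus $v$ is interior to $K$ and $\nabla w(v)=q$. By the inverse function theorem, $w^*$ is $C^2$ near $q$, and $\nabla^2w^*(q)=\nabla^2w(v)^{-1}$.

This positive definite form is at least $1/m$ on the unit vectors of some hyperplane. Every two-dimensional subspace contains such a vector. So the restriction of $w^*$ to any affine plane has Laplacian at least $1/m$ at the points of $\frac12Y$.

If $\frac12Y$ contains a two-dimensional disc of radius $s$, the mean of $w^*$ over its boundary therefore exceeds the value at its center by at least $s^2/(4m)$. Since $0\le w^*\le t/2$ on $\frac12Y$, we get $s^2\le2mt$. Hence two-dimensional discs in $Y$ have radius at most $3\sqrt{mt}$.

Now pick $q_0\in Y$ of maximal norm, and let $e=q_0/|q_0|$. For $q\in Y$, the triangle with vertices $0,q_0,q$ has area $|q_0||q_\perp|/2$ and perimeter at most $4|q_0|$. Its inradius is thus at least $|q_\perp|/4$, and so

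$$|q_\perp|\le12\sqrt{mt}=t/r\qquad\text{for all }q\in Y.$$

Let $v\perp e$ with $|v|\le r$. If $q\in Y$, then $q\cdot v-w^*(q)\le t$. If $w^*(q)=st$ with $s>1$, then $q/s\in Y$, so $q\cdot v-w^*(q)\le0$. Thus $w^{**}(v)\le t$. Since $w^{**}$ equals $w$ on $K$ and $+\infty$ elsewhere, the lemma follows. ∎

## 3 Steepest descent with random errors

From now on we assume:

**[PV]** $V:\mathbb X\to\mathbb R$ is $C^2$, and its sublevel sets are compact.

### 3.1 The system

We use the line search of [1]. Given $x\in\mathbb X$ and $d\ne0$, take the largest interval $[0,\bar t]$ on which $x-td\in\mathbb X$ and $V(x-td)\le V(x)$. Let $F(x,d)=x-td$, where $t$ is the smallest minimizer of $V(x-td)$ on that interval, and let $F(x,0)=x$. The loss never increases. When $\nabla V(x)\cdot d>0$, the minimizer is interior, so

$$\nabla V(F(x,d))\cdot d=0.\tag{2}$$

Estimate (1) holds for $x^+=F(x,d)$ whenever $|d-\nabla V(x)|\le|\nabla V(x)|/2$. See [1, Sections 5.1 and 5.2], where the proof needs only [PV].

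The system that we study is

$$g_k=\nabla V(x_k)+u_k,\qquad x_{k+1}=F\big(x_k,\;g_k+\sigma|g_k|\,\xi_k\big).\tag{3}$$

The $\xi_k$ are independent standard Gaussian vectors in $\mathbb R^n$, so the random error has relative size about $\sigma\sqrt n$. The input $u_k$ is a further, possibly adversarial, error. It may be any random vector measurable with respect to the $\sigma$-algebra $\mathcal F_k$ generated by $\xi_0,\dots,\xi_{k-1}$. We write $\|u\|_\infty$ for the essential supremum of $|u_k|$ over all times and outcomes.

### 3.2 The descent estimate

**Theorem 1.** *There are absolute constants $c_0,c_1,C_0>0$ with the following property. Let $0<\sigma\le c_0/\sqrt n$ and $0<\ell\le L$, and put*

$$N=\lceil C_0\sigma^{-2}\rceil,\qquad\Lambda=\sqrt{L\ell}+\sigma^{-12}\ell .$$

*Let $V$ satisfy* [PV]*, let $x_0\in\mathbb X$ and $G>0$, and define*

$$U=\{z\in\mathbb X:\ |z-x_0|\le G/\ell,\ \ V(z)\le V(x_0)+G^2/\ell\}.$$

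*Suppose that* [OS] *holds on $U$, and that $|\nabla V(z)|\ge G$ for all $z\in U$ with $V(x_0)-G^2/\ell\le V(z)\le V(x_0)$. If $\|u\|_\infty\le\sigma^3G$, then the solution of* (3) *satisfies*

$$\mathbb E\,V(x_N)\;\le\;V(x_0)-c_1N\,\frac{G^2}{\Lambda}.$$

The proof takes up the rest of this section. We will choose three absolute constants, in this order: a small $\delta$, a large $C_0$, and a small $c_0$. In particular, $\sigma\le c_0$ is as small as needed. The letters $c,C$ denote positive numerical constants that do not depend on these choices.

Let $\kappa=L/\ell$. We may assume that $\kappa\ge\sigma^{-2}$, since raising $L$ to $\sigma^{-2}\ell$ at most doubles $\Lambda$.

### 3.3 Normalization

We may take $x_0=0$ and $V(0)=0$. Let $\Omega$ be the connected component containing $0$ of the open set

$$O=\{z\in\mathbb X:\ |z|<G/\ell,\ \ V(z)+\ell|z|^2<G^2/\ell\}.$$

Its closure lies in the compact set $U$.

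The set $\Omega$ is convex. Indeed, the pairs of points of $\Omega$ whose connecting segment lies in $\Omega$ form a nonempty open subset of the connected set $\Omega\times\Omega$. This subset is also relatively closed. A limit of such segments lies in $U$, so $V+\ell|\cdot|^2$ is convex along it, and it therefore lies in $O$ if its endpoints do.

Let $D=\delta G^2/\ell$, and follow $\dot z=-\nabla V/|\nabla V|$ from $0$. While $V\ge-D$ and the length traveled is at most $D/G$, the curve stays in $\Omega$ and $V$ decreases at rate at least $G$. So the level $-D$ is reached within length $D/G$. Let $y$ be a point of $\overline\Omega\cap\{V\le-D\}$ nearest to $0$. Then $R:=|y|\le D/G$, so that $y\in\Omega$, and $V(y)=-D$.

Replace $V(z)$ by $V(Rz)/D$. This preserves the form of (3). It multiplies inputs by $R/D\le1/G$, and Hessians by $R^2/D\le\delta/\ell$. In the new units, $|u_k|\le\sigma^3$, and:

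- **(N1)** on $\overline\Omega$, property [OS] holds with constants $(\delta\kappa,\delta)$;
- **(N2)** each $z\in\partial\Omega$ satisfies $|z|\ge1/\delta$ or $V(z)+\delta|z|^2\ge1/\delta$;
- **(N3)** $|y|=1$, $V(y)=-1$, and $y$ minimizes $V$ on $\Omega\cap\{|z|\le1\}$.

By (N1), for $x,z\in\Omega$ and $t\in[0,1]$,

$$V(z)\ge V(x)+\nabla V(x)\cdot(z-x)-\tfrac\delta2|z-x|^2,\tag{4}$$

$$V((1-t)x+tz)\le(1-t)V(x)+tV(z)+\tfrac\delta2\,t\,|z-x|^2.\tag{5}$$

By (5), a low enough point $z$ cannot be hidden from the line search: if $x\in\Omega$ and $z\in\Omega$ lies on the search ray from $x$, then

$$V(z)\le V(x)-\tfrac\delta2|z-x|^2\quad\Rightarrow\quad V(x^+)\le V(z).\tag{6}$$

By (N3), $\nabla V(y)$ is a nonpositive multiple of $y$. Then (4), with $x=y$ and $z=0$, gives $|\nabla V(y)|\le2$.

Finally, put $\eta=\sigma^{5/2}$ and

$$Q=\{x\in\Omega:\ |x|\le\eta^2,\ \ -\tfrac14\le V(x)\le0\}.$$

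Taking $z=y$ in (4), we obtain

$$\nabla V(x)\cdot(x-y)\ge\tfrac34-2\delta,\qquad|\nabla V(x)|\ge\tfrac12\qquad\text{for all }x\in Q.\tag{7}$$

When $x_k\in Q$, we write $p_k=g_k/|g_k|$ and $d_k=p_k+\sigma\xi_k$, so that $x_{k+1}=F(x_k,d_k)$. By (7), $p_k$ is within $4\sigma^3$ of the unit gradient at $x_k$.

### 3.4 Long steps

Call step $k$ *regular* if

$$\sigma|\xi_k|\le\tfrac1{10},\qquad|x_{k+1}-x_k|\le\eta^2/N,\qquad V(x_{k+1})\ge-\tfrac14 .$$

Define a stopping time $\tau\in\{1,\dots,N\}$ by declaring that $k<\tau$ if $k<N$ and steps $0,\dots,k-1$ are regular. By (N2), $x_k\in Q$ for $k<\tau$. Let

$$Z=V(x_0)-V(x_N),\qquad t_0=\frac{\eta^2}{2N},\qquad\nu=\frac{\sigma t_0}{100N}.$$

A long step need not reduce the loss by much. We show that a slightly different value of the noise would have done so.

**Lemma 3.1.** Either $\mathbb EZ\ge\nu/10$ or $\mathbb P(\tau=N)\ge1/2$.

*Proof.* Condition on $\mathcal F_k$, with $k<\tau$, and write $x=x_k$ and $p=p_k$. Suppose that a noise value $\xi$ with $\sigma|\xi|\le1/10$ produces a step longer than $\eta^2/N$. That step passes through $z=x-t_0(p+\sigma\xi)$. Hence $V(z)\le V(x)$, and $z\in\Omega$ by (N2).

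Let $z'=(1-\nu)z+\nu y$. By (5),

$$V(z')\le(1-\nu)V(x)-\nu+2\delta\nu\le V(x)-\nu/2 .$$

Also, $\frac\delta2|z'-x|^2\le8\delta t_0^2\le\nu/2$, and

$$z'=x-(1-\nu)t_0\big(p+\sigma(\xi+s)\big),\qquad s=\frac{\nu(x-y)}{(1-\nu)t_0\sigma},\qquad|s|\le\frac1{25N}.$$

By (6), the noise value $\xi+s$ reduces $V$ by at least $\nu/2$.

The vector $s$ does not depend on $\xi$, and the laws of $\xi_k$ and $\xi_k+s$ are within $|s|$ in total variation. So the conditional probability of such a long step is at most

$$\frac2\nu\,\mathbb E[V(x_k)-V(x_{k+1})\mid\mathcal F_k]+\frac1{25N}.$$

For $\sigma\sqrt n\le1/20$, Gaussian concentration gives $\mathbb P(\sigma|\xi_k|>1/10)\le\exp(-1/(800\sigma^2))$. Moreover, $\mathbb P(Z>1/4)\le4\,\mathbb EZ$. Adding up,

$$\mathbb P(\tau<N)\le N\exp\Big(-\frac1{800\sigma^2}\Big)+\frac1{25}+\Big(4+\frac2\nu\Big)\mathbb EZ .$$

This is less than $1/2$ if $\mathbb EZ<\nu/10$ and $c_0$ is small. ∎

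Until the last paragraph of the proof, we assume the second alternative. In particular, step $0$ is regular for some outcome. By (2), it follows that

$$Q\text{ contains two points whose gradients make an angle between }80^\circ\text{ and }100^\circ.\tag{8}$$

### 3.5 The shape of the valley

**Lemma 3.2.** There are a unit vector $e$, a two-dimensional subspace $\Pi$, and a point $z_*\in\Pi$ such that:

(a) the set $\mathcal T=\{z:\ |z-y|\le\frac15,\ |e\cdot(z-y)|\le\kappa^{-1/2}\}$ lies in $\Omega$, and $V\le-\frac12$ on $\mathcal T$;

(b) for each $x\in Q$, the unit gradient at $x$ is within $C\eta$ of $\Pi$;

(c) $e\cdot(z_*-y)=0$ and $|z_*-y|\le\frac1{50}$.

*Proof.* We will apply Lemma 2.3 at two base points and on two scales. Consider any $b\in\Omega$ with $|b|\le1$, $V(b)\le0$, and $|\nabla V(b)|\le5$. On $\overline\Omega-b$, define

$$w(v)=V(b+v)-V(b)-\nabla V(b)\cdot v+\delta|v|^2 .$$

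Its Hessian satisfies $\lambda_n\ge\delta$, $\lambda_2\le3\delta$, and $\lambda_1\le3\delta\kappa$.

On $K=\{w\le1\}$ we have $|v|\le\sqrt{2/\delta}$. Hence, for $z\in b+K$, both $|z|$ and $V(z)+\delta|z|^2$ are at most $C\delta^{-1/2}<1/\delta$. By (N2), $b+K\subset\Omega$, and so $w=1$ on $\partial K$. If $432\delta r^2<1$, Lemma 2.3 gives a unit vector such that $w\le432\delta r^2$ on the disc of radius $r$ orthogonal to it.

Let $x\in\Omega$ with $|x-b|\le r$, and let $q=\nabla w(x-b)$. For $v$ in the disc, convexity and $w\ge0$ give $w(v)\ge q\cdot(v-(x-b))$. Maximizing over $v$,

$$r|q_\perp|\le432\delta r^2+|q|\,|x-b| .$$

In terms of $\Delta=\nabla V(x)-\nabla V(b)=q-2\delta(x-b)$, this yields

$$|\Delta_\perp|\le436\,\delta r+|\Delta|\,\frac{|x-b|}r.\tag{9}$$

*The large scale.* Take $b=y$ and $r=(4320\delta)^{-1/2}\ge2$. Let $e$ be the resulting vector, so that $w\le1/10$ on the disc. For $|s|\le2\kappa^{-1/2}$, the bound on $\lambda_1$ gives $w(se)\le6\delta\le1/10$. (The same bound prevents this segment from reaching $\partial K$.)

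For $z\in\mathcal T$, the vector $z-y$ is the midpoint of a point of this segment and a point of the disc. So $z\in\Omega$ and $w(z-y)\le1/10$. Hence $V(z)\le-1+\frac25+\frac1{10}=-\frac12$, which proves (a).

By (7) and (9), for $x\in Q$,

$$\big|(\nabla V(x)-\nabla V(y))_\perp\big|\le C\sqrt\delta\,|\nabla V(x)|.\tag{10}$$

Recall that $\nabla V(y)$ is parallel to $y$. So the unit gradients on $Q$ are within $C\sqrt\delta$ of a two-dimensional subspace $\Pi_0$ containing $y$ and $e$.

*The small scale.* At one of the two points in (8), the gradient makes an angle of at least $40^\circ$ with the line $\mathbb Re$. Call this point $b$. By (10), $(\sin40^\circ-C\sqrt\delta)\,|\nabla V(b)|\le2$, so $|\nabla V(b)|\le5$.

Apply the construction at this $b$, with $r=\eta$. Let $\Pi$ be a two-dimensional subspace containing $\nabla V(b)$ and the new unit vector. For $x\in Q$ we have $|x-b|\le2\eta^2$, so (7) and (9) give (b).

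*Comparison.* The two unit gradients in (8) are nearly orthogonal, and each is close to both $\Pi_0$ and $\Pi$. Hence every unit vector of $\Pi_0$, and in particular each of $y$ and $e$, is within $C(\sqrt\delta+\eta)$ of $\Pi$. Let $P$ be the orthogonal projection onto $\Pi$. Then

$$z_*=Py+\frac{e\cdot(y-Py)}{|Pe|^2}\,Pe$$

satisfies (c), if $\delta$ and $c_0$ are small. ∎

We identify $\Pi$ with $\mathbb C$. Let $\theta_*$ be the argument of $p_*=-z_*/|z_*|$. For $k<\tau$, let $\theta_k$ be the argument of $Pp_k$.

**Lemma 3.3.** If $k<\tau$ and $\theta_k$ is within $\sigma$ of $\theta_*$ modulo $\pi$, then

$$\mathbb P\big(V(x_{k+1})\le-\tfrac12\ \big|\ \mathcal F_k\big)\ge\frac c{\sigma\sqrt\kappa}.$$

*Proof.* By Lemma 3.2(b), $p_k$ is within $2\sigma$ of $p_*$ or of $-p_*$. The second case contradicts (7), because $x_k-y$ is within $\frac1{25}+\eta^2$ of $p_*$.

Consider the point $z=x_k-|z_*|\,d_k$ of the search ray. It satisfies

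$$z-y=x_k+(z_*-y)-|z_*|(p_k-p_*)-|z_*|\sigma\xi_k .$$

By Lemma 3.2(c), the condition $|e\cdot(z-y)|\le\kappa^{-1/2}$ says that $e\cdot\xi_k$ belongs to a certain interval of length at least $1/(\sigma\sqrt\kappa)$. Since $\kappa\ge\sigma^{-2}$, this interval lies in $[-5,5]$.

Independently, with probability at least $1/2$, we have $\sigma|(\xi_k)_\perp|\le1/10$. When both events occur, $\sigma|\xi_k|\le1/8$, so $|z-y|\le1/5$ and $z\in\mathcal T$. Lemma 3.2(a) and (6) then give $V(x_{k+1})\le-1/2$. ∎

### 3.6 The angle performs a random walk

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ with support in $[-1,1]$ and integral $1$. Let $\chi$ be the $\pi$-periodic function that equals $\chi_0((\theta-\theta_*)/\sigma)$ for $|\theta-\theta_*|\le\pi/2$. Its mean is $\sigma/\pi$.

**Lemma 3.4.** $\ \mathbb E\sum_{k<\tau}\chi(\theta_k)\ge\sigma N/(4\pi)$.

*Proof.* For $k<\tau$, let $\zeta_k=\arg(1+\sigma\exp(-i\theta_k)P\xi_k)$. By rotation invariance, its conditional law given $\mathcal F_k$ is that of $\zeta=\arg(1+\sigma\xi)$, where $\xi$ is a standard Gaussian vector in the plane.

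If $k+1<\tau$, then step $k$ is regular, and (2) gives $p_{k+1}\cdot d_k=O(\sigma^3)$. By Lemma 3.2(b), it follows that $Pp_{k+1}\cdot Pd_k=O(\eta)$ and $\arg Pd_k=\theta_k+\zeta_k+O(\eta)$. Therefore

$$\theta_{k+1}=\theta_k+\frac\pi2+\zeta_k+O(\eta)\pmod\pi.\tag{11}$$

We next solve the Poisson equation for the walk without the error term:

$$H(\theta)-\mathbb E\,H\Big(\theta+\frac\pi2+\zeta\Big)=\chi(\theta)-\frac\sigma\pi.\tag{12}$$

The density of $\zeta$ is at least $c/\sigma$ on $[-\sigma,\sigma]$, as one sees by integrating the density of $1+\sigma\xi$ over radii in $[1-\sigma,1+\sigma]$. So its law dominates a fixed multiple of the uniform law on that interval. The numbers $\beta_j=\mathbb E\exp(2ij(\frac\pi2+\zeta))$ thus satisfy

$$1-|\beta_j|\ge c\min\{1,\sigma^2j^2\}.$$

The Fourier coefficients of $\chi$ satisfy $|\hat\chi_j|\le C\sigma(1+\sigma|j|)^{-3}$. Hence

$$H(\theta)=\sum_{j\ne0}\frac{\hat\chi_j}{1-\beta_j}\exp(2ij\theta)$$

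solves (12), with $|H|\le C/\sigma$ and $|H'|\le(C/\sigma)\log(1/\sigma)$.

Since $\{k<\tau\}\in\mathcal F_k$, equation (12) gives

$$\mathbb E\sum_{k<\tau}\Big(\chi(\theta_k)-\frac\sigma\pi\Big)=\mathbb E\sum_{k<\tau}\Big(H(\theta_k)-H\big(\theta_k+\tfrac\pi2+\zeta_k\big)\Big).$$

By (11), the sum on the right telescopes up to an error of at most $CN\eta\sup|H'|$. As $\mathbb E\tau\ge N/2$, we conclude that

$$\mathbb E\sum_{k<\tau}\chi(\theta_k)\ge\frac{\sigma N}{2\pi}-\frac C\sigma-CN\sigma^{3/2}\log\frac1\sigma .$$

The claim follows by taking $C_0$ large and then $c_0$ small. ∎

*Proof of Theorem 1.* The events $\{k<\tau,\ V(x_{k+1})\le-\frac12\}$ are disjoint, since on the $k$th one $\tau=k+1$. On each of them, $Z\ge1/2$. So, under the second alternative of Lemma 3.1, Lemmas 3.3 and 3.4 give

$$\mathbb EZ\ge\frac c{\sigma\sqrt\kappa}\,\mathbb E\sum_{k<\tau}\chi(\theta_k)\ge\frac{cN}{\sqrt\kappa}.$$

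Under the first alternative, $\mathbb EZ\ge\sigma^6/(2000N^2)\ge cC_0^{-3}N\sigma^{12}$. In both cases, $\mathbb EZ$ is at least an absolute constant times $N/(\sqrt\kappa+\sigma^{-12})$. Multiplying by $D=\delta G^2/\ell$ restores the original units and gives the theorem. ∎

## 4 Applications

We keep the notations $N$ and $\Lambda$. Unless stated otherwise, $0<\sigma\le c_0/\sqrt n$. Decreasing $c_0$ and $c_1$ if necessary, we may assume that $c_1N\sigma^{12}\le1$.

### 4.1 An ISS estimate

Suppose that $V$ has a unique global minimizer $\bar x$, and let $W=V-V(\bar x)$. In the terminology of [1], $W$ is then a size function, and $V$ is a proper loss function if $|\nabla V|^2\ge\alpha(W)$ for some $\alpha\in\mathcal K_\infty$.

**Corollary 4.1.** Let $V$ be a $C^2$ proper loss function satisfying [OS] on $\{W\le2r\}$, where $r>0$. Let $G^2=\min\{\alpha(r/4),\ell r/4\}$. If $W(x_0)\le r$ and $\|u\|_\infty\le\sigma^3G$, then the expected time to reach $\{W\le r/2\}$ is at most $\Lambda r/(c_1G^2)$.

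*Proof.* Theorem 1 applies at every point with $r/2<W\le r$. So each block of $N$ steps that starts at such a point reduces $W$ by at least $c_1NG^2/\Lambda$ in conditional expectation. The total reduction is at most $r$. Hence the expected number of such blocks is at most $\Lambda r/(c_1NG^2)$. ∎

When $\alpha$ is linear, we obtain an explicit estimate.

**Theorem 2.** *Suppose that* [PV] *holds, and that, on $\{W\le2W(x_0)\}$, both* [OS] *and $|\nabla V|^2\ge2\mu W$ hold, where $0<\mu\le\ell$. Then, for every bounded input and all $k\ge0$,*

$$\mathbb E\,W(x_k)\;\le\;2\exp\Big(-\frac{c_1\mu k}{2\Lambda}\Big)W(x_0)+\frac{2\|u\|_\infty^2}{\mu\sigma^6}.$$

*Proof.* Denote the last term by $w_*$, and let $q=c_1N\mu/(2\Lambda)\le1/2$. Consider a point $x$ with $w_*<W(x)\le W(x_0)$, and take $G^2=\mu W(x)/2$. Then $G^2/\ell\le W(x)/2$ and $\|u\|_\infty\le\sigma^3G$, so Theorem 1 applies at $x$. After $N$ steps from $x$, the mean of $W$ is therefore at most $(1-q)W(x)$.

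Let $Y_k=W(x_k)$ if $W(x_k)>w_*$, and $Y_k=0$ otherwise. Since $W$ never increases, $Y_k$ is nonincreasing and $\mathbb E[Y_{k+N}\mid\mathcal F_k]\le(1-q)Y_k$. Hence

$$\mathbb EY_k\le(1-q)^{\lfloor k/N\rfloor}W(x_0)\le2\exp(-qk/N)\,W(x_0).$$

Finally, $W(x_k)\le Y_k+w_*$. ∎

### 4.2 The geometric mean cannot be improved

**Proposition 4.2.** Let $n\ge4$ and $V(x)=\frac12x^TAx$, where $A$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n=\mu>0$. Let $u=0$, and let $x_0$ be an eigenvector for $\mu$. The first time $T$ at which $V(x_T)\le V(x_0)/2$ satisfies

$$\mathbb ET\ge\frac{\sigma^2\sqrt{\lambda_1\lambda_2}}{12\mu\,\big(4+\log(\lambda_2/\lambda_3)\big)}.$$

*Proof.* Use orthonormal eigenvector coordinates, written as superscripts, with $x_0$ on the last axis. Let $d_k=g_k/|g_k|+\sigma\xi_k$. A step $x_{k+1}=x_k-t_kd_k$ reduces $V$ by $D_k=\frac12t_k^2\,d_k^TAd_k$. Thus

$$\frac\mu2\big(x_{k+1}^{(n)}-x_k^{(n)}\big)^2=D_k\,w_k,\qquad w_k=\frac{\mu\,(d_k^{(n)})^2}{d_k^TAd_k}.$$

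We may assume that $T$ is almost surely finite. We have $|x_T^{(n)}|\le|x_0|/\sqrt2$ and $\sum_kD_k\le V(x_0)$. So the Cauchy–Schwarz inequality gives

$$\sum_{k<T}w_k\ge(1-1/\sqrt2)^2\ge\frac1{12}.$$

Given $\mathcal F_k$, the coordinates of $d_k$ are independent Gaussians of variance $\sigma^2$. They satisfy $\mathbb E(d_k^{(n)})^2\le2$ and $\mathbb E\exp(-s(d_k^{(i)})^2)\le(1+2s\sigma^2)^{-1/2}$. Keep only the first three terms of $d_k^TAd_k$, and use $1/a=\int_0^\infty\exp(-sa)\,ds$. This gives

$$\mathbb E[w_k\mid\mathcal F_k]\le\frac\mu{\sigma^2}\int_0^\infty\prod_{i=1}^3(1+s\lambda_i)^{-1/2}\,ds\le\frac\mu{\sigma^2}\cdot\frac{4+\log(\lambda_2/\lambda_3)}{\sqrt{\lambda_1\lambda_2}},$$

where we split the integral at $1/\lambda_2$ and $1/\lambda_3$. Summing over $k<T$ proves the claim. ∎

**Remark 4.3.** Fix $\sigma$. For $\lambda_1=L$ and $\lambda_2=\lambda_3=\ell$, Corollary 4.1 and Proposition 4.2 show that the worst expected halving time is exactly of order $\sqrt{L\ell}/\mu$. Without errors it is of order $L/\mu$; see [3, Example 1.3].

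For $\lambda_1=\lambda_2=L$, the proposition shows that the errors gain at most a logarithmic factor. So the restriction to one stiff direction is needed. $\square$

### 4.3 An example: quadratic penalties

Let $f$ and $\varphi$ be $C^2$ on $\mathbb X$. Assume that $f$ has compact sublevel sets, and that $\nabla\varphi\ne0$ on $M=\{\varphi=0\}$. To minimize $f$ on $M$, one may apply steepest descent to

$$V=f+E,\qquad E=\frac\rho2\varphi^2,$$

with $\rho$ large. Let $f_-<f_+$ be such that $[f_-,f_+]$ contains no critical value of $f|_M$. Fix $x_0\in M$ with $f(x_0)=f_+$, take $u=0$, and let $T$ be the first time at which $V(x_T)\le f_-$.

For the lower bounds, we will assume that $M$ is curved in every direction, as a sphere is:

**[CU]** $v^T\nabla^2\varphi(x)v\ne0$ for all $x\in M\cap\{f\le f_+\}$ and all $v\ne0$ tangent to $M$ at $x$.

**Theorem 3.** *In this setting, there are constants $c,C>0$, independent of $\rho$, such that for all large $\rho$:*

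*(a) $\mathbb ET\le C\rho^{2/3}$;*

*(b) if* [CU] *holds, then $\mathbb ET\ge c\rho^{2/3}$;*

*(c) if* [CU] *holds and $\nabla f(x_0)$ is not tangent to $M$, then the error-free iteration ($\sigma=0$) has $T\ge c\rho$.*

*Proof.* Constants may now depend on all the data except $\rho$. Every step lies in $S=\{V\le f_+\}$, where $|\varphi|\le C\rho^{-1/2}$. By compactness, $|\nabla\varphi|\ge c$ on $S$ for large $\rho$. Let $C_1$ be a Lipschitz constant for $f$ on $\{f\le f_++1\}$.

(a) There is a $G\in(0,1]$ such that $|\nabla V|\ge G$ on $\{f_--G\le V\le f_+\}$ for all large $\rho$. Otherwise there would be a sequence $\rho\to\infty$, and points at which $\nabla f+\rho\varphi\nabla\varphi\to0$ and $V$ tends to a value in $[f_-,f_+]$. Along it, $\rho\varphi$ is bounded, so $E\to0$. A limit point would be a critical point of $f|_M$ with value in $[f_-,f_+]$.

Now let $f_-<V(x)\le f_+$. We claim that $N$ steps from $x$ reduce $V$ by at least $c\rho^{-2/3}$ in expectation.

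Suppose first that $\rho|\varphi(x)|>\rho^{1/3}$. Then $|\nabla V(x)|\ge c\rho^{1/3}$, and $\nabla V$ has Lipschitz constant $C\rho$ on $S$. By (1), the first step alone gains $c\rho^{-1/3}$ with probability at least $1/2$.

Suppose instead that $\rho|\varphi(x)|\le\rho^{1/3}$, so that $E(x)\le\rho^{-1/3}$. Take $\ell=B\rho^{1/3}$ with $B\ge1$, and let $U$ be the set of Theorem 1 at $x$. On $U$,

$$E\le E(x)+C_1G/\ell+G^2/\ell\le(2+C_1)\rho^{-1/3}.$$

Thus $\rho|\varphi|\le C\rho^{1/3}$ on $U$, with $C$ independent of $B$. In the decomposition

$$\nabla^2V=\rho\,\nabla\varphi\,\nabla\varphi^T+\big(\nabla^2f+\rho\varphi\,\nabla^2\varphi\big),$$

the second term therefore has norm at most $\ell$, if $B$ is large. So [OS] holds on $U$ with $L=C\rho$. Then $\Lambda\le C\rho^{2/3}$, and Theorem 1 proves the claim.

Since $V\ge\min f$, part (a) follows as in Corollary 4.1.

(b) Consider a step of length $t$ from $x\in S$ along a unit vector $-d$. Let $\psi(s)=\varphi(x-sd)$ and $\omega=|\psi'(0)|$. By [CU] and compactness, $\omega+|\psi''(0)|\ge c$ for large $\rho$.

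We use the equivalence of norms on quadratic polynomials, together with the uniform continuity of $\nabla^2\varphi$ on $\{f\le f_+\}$. These give a constant $t_1>0$ such that

$$\max_{[0,s]}|\psi|\ge c(\omega s+s^2)\qquad\text{for all }s\le\min\{t,t_1\}.$$

Since $|\psi|\le C\rho^{-1/2}$, it follows that $t\le C\rho^{-1/4}<t_1$. Along the step we have $V\le V(x)$, and so $E\le E(x)+C_1t$. Therefore

$$\rho\,t^2(\omega+t)^2\le C\,(E(x)+t).\tag{13}$$

If $t>E(x)/(4C_1)$, the right side is at most $Ct$. So, in all cases,

$$t\le\frac{E(x)}{4C_1}+C\min\{\rho^{-1/3},\ \rho^{-1}\omega^{-2}\}.$$

Now take $x=x_k$ with $k<T$, and condition on $\mathcal F_k$. The direction $d$ has a bounded density on the sphere, so $\mathbb P(\omega\le s)\le Cs$. Integrating,

$$\mathbb Et\le\frac{E(x)}{4C_1}+C\rho^{-2/3}.$$

For a small constant $\omega_1>0$, with probability at least $1/2$ we have both $\nabla V(x)\cdot d>0$ and $\omega\ge\omega_1$. On this event, $|\nabla\varphi(x^+)\cdot d|\ge\omega_1/2$. Then (2) gives $\rho|\varphi(x^+)|\le C$, that is, $E(x^+)\le C/\rho$. Consequently,

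$$\mathbb E\,E(x^+)\le\tfrac12E(x)+C_1\mathbb Et+C/\rho .$$

It follows that $\Phi=f-E$ satisfies

$$\mathbb E\,\Phi(x^+)-\Phi(x)\ge\tfrac12E(x)-2C_1\mathbb Et-C/\rho\ge-C\rho^{-2/3}.$$

The function $\Phi$ is bounded on $S$, with $\Phi(x_0)=f_+$ and $\Phi(x_T)\le f_-$. Optional stopping gives (b).

(c) Write $\nabla V(x_k)=a_k+m_kn_k$, where $n_k$ is the unit vector along $\nabla\varphi(x_k)$ and $a_k\perp n_k$. The vectors $a_k$ and $n_k$ are $C^1$ functions of $x_k$ that do not depend on $\rho$. By assumption, $a_0\ne0$ and $m_0\ne0$. Choose $B$ so that $|m_0|$ and $|a_0|^2/|m_0|$ belong to $[2/B,B/2]$.

Suppose that $|m_k|\in[1/B,B]$. Then $E(x_k)\le C/\rho$ and $\omega\ge c$, so (13) gives $t\le C/\rho$. Hence $E(x_{k+1})\le C/\rho$, the number $m_{k+1}$ is bounded, and $a_k$, $n_k$, and $V$ change by $O(1/\rho)$ in this step. Orthogonality of consecutive gradients now reads

$$m_km_{k+1}=-|a_k|^2+O(1/\rho).$$

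Thus $m_1=-|a_0|^2/m_0+O(1/\rho)$. Also, $m_{k+2}=m_k+O(1/\rho)$ as long as $|m_k|$ and $|m_{k+1}|$ lie in $[1/B,B]$. By induction, they remain in this interval for at least $c\rho$ steps. Each of these steps reduces $V$ by $O(1/\rho)$, which proves (c). ∎

## 5 Discussion

We have shown that, for losses with one stiff direction, small isotropic errors change the quantity that governs steepest descent with exact line search.

Earlier analyses of this iteration mostly take the worst case over errors. Besides [1], the paper [3] finds the exact worst-case contraction factor under relative errors for smooth strongly convex functions, and that factor deteriorates as the errors grow. Small-disturbance ISS for the associated flows is developed in [2]. The error-free zigzag is described in [4, 5].

Randomness is known to help in other ways. Random relaxation of the exact step was proposed, and found numerically effective, in [6]. Random step sizes tuned to the extreme curvatures give the accelerated rate for quadratics [7] and for separable convex functions [8]. Line search along completely random directions is analyzed in [9].

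The closest antecedent of our square root is a computation in [10], which gives a square-root dependence on the condition number for quadratics in two variables, searched along isotropic Gaussian directions. Theorem 1 obtains such a dependence in every dimension, for nonconvex functions, and with directions close to the gradient. We are not aware of an earlier estimate of this kind, or of the exponent $2/3$ in Theorem 3.

Methods designed for the purpose can do as well. In particular, momentum methods attain the order $\sqrt{L\ell}$, up to logarithms, whenever the Hessian lies between $-\ell I$ and $LI$ [11]. Our results concern the unmodified iteration, which has no memory and is given none of the constants.

Several tools in the proof are classical. Lemma 2.3 may be viewed as a quantitative form, for convex functions, of the cylinder theorem of Hartman and Nirenberg [12]. Its use of sublevel sets and Legendre transforms is familiar from the Monge–Ampère equation. The convexity of $\Omega$ is an instance of the Tietze–Nakajima argument, and the Poisson equation is a standard device for additive functionals of Markov chains [13].

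The estimates have clear limitations. Theorem 1 improves on (1) only when $L/\ell$ exceeds a multiple of $\sigma^{-12}$, and hence of $n^6$. Some term that grows as $\sigma\to0$ is to be expected, but we have not optimized this exponent, the factor $\sigma^{-6}$ in the gain, or the absolute constants. The proof also relies on the orthogonality (2). It would be interesting to know how accurate the line search must be for the effect to survive, and whether two-point gradient estimates produce it without added noise.

## References

[1] E. D. Sontag. Remarks on input to state stability of perturbed gradient flows, motivated by model-free feedback control learning. *Systems & Control Letters* 161, 2022.

[2] L. Cui, Z.-P. Jiang, and E. D. Sontag. Small-disturbance input-to-state stability of perturbed gradient flows: Applications to LQR problem. arXiv:2310.02930.

[3] E. de Klerk, F. Glineur, and A. B. Taylor. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. arXiv:1606.09365.

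[4] H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.* 11, 1959.

[5] L. Pronzato, H. P. Wynn, and A. A. Zhigljavsky. Asymptotic behaviour of a family of gradient algorithms in $\mathbb R^d$ and Hilbert spaces. arXiv:0802.4382.

[6] M. Raydan and B. F. Svaiter. Relaxed steepest descent and Cauchy–Barzilai–Borwein method. *Comput. Optim. Appl.* 21, 2002.

[7] Z. Kalousek. Steepest descent method with random step lengths. *Found. Comput. Math.* 17, 2017.

[8] J. M. Altschuler and P. A. Parrilo. Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790.

[9] S. U. Stich, C. L. Müller, and B. Gärtner. Optimization of convex functions with random pursuit. arXiv:1111.0194.

[10] R. M. Gower and P. Richtárik. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.* 36, 2015.

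[11] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Accelerated methods for nonconvex optimization. *SIAM J. Optim.* 28, 2018.

[12] P. Hartman and L. Nirenberg. On spherical image maps whose Jacobians do not change sign. *Amer. J. Math.* 81, 1959.

[13] S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.
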